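\documentclass[10pt]{amsart}
\usepackage[top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[square,comma,numbers,sort]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}
\usepackage[shortlabels]{enumitem}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\dK}{\mathrm{d}_{K}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclarePairedDelimiterXPP\E[1]{\mathbb{E}}\{\}{}{#1}
\DeclarePairedDelimiterXPP\EQ[1]{\mathbb{E}_{\mathbb Q}}\{\}{}{#1}
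\DeclarePairedDelimiterXPP\pk[1]{\mathbb{P}}\{\}{}{#1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Kolmogorov bounds for Brown--Resnick distributions]
{Dimension-Free Kolmogorov Bounds for Brown--Resnick Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the effect of a relative error in the variogram on a
Brown--Resnick (H\"usler--Reiss) distribution, uniformly in the number and
position of the sites. For every variogram $\Gamma$ and $1<r\le2$, the
Kolmogorov distance between the laws with variograms $\Gamma$ and $r^2\Gamma$
lies between $\frac14\min\{1,\frac{r-1}{3}\Lambda(9\Gamma)\}$ and
$\frac4e(r-1)\Lambda(\Gamma/4)$. Here $\Lambda$ is the largest expected
log-maximum of a lognormal representer pinned at one site. The upper bound is
a case of a dimension-free inequality for Gaussian couplings. For fractional
variograms $c|h|^\nu$, with $(c,\nu)$ in a compact subset of
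$(0,\infty)\times(0,2)$, the Kolmogorov distance taken over all finite subsets
of $\R^m$ is comparable to the distance between the parameters. For stationary
fields on $\Z^m$ with $\inf_{t\ne0}\gamma(t)>0$ and any $r>1$, the distance
between the models $\gamma$ and $r^2\gamma$ is less than one if and only if the
Pickands constant of $\gamma$ is positive. An example shows that our upper
bound does not follow from transport of de Haan representers.
\end{abstract}

\maketitle

\section{Introduction}

Let $(U_j)_{j\in\TT}$ be a centred Gaussian family with variogram
$\Gamma=(\gamma_{ij})$, where $\gamma_{ij}=\Var(U_j-U_i)$. The Brown--Resnick
law $F_\Gamma$ with unit Fr\'echet margins is given, on every finite set of
sites, by
\[
  F_\Gamma(x)=\exp\{-\ell_\Gamma(1/x)\},
  \qquad
  \ell_\Gamma(z):=\E*{\max_j z_je^{U_j-\Var(U_j)/2}};
\]
see \cite{BR,HR,KSH}. We write $\dK(F_{\Gamma_1},F_{\Gamma_2})$ for the
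supremum of $|F_{\Gamma_1}(x)-F_{\Gamma_2}(x)|$ over all finite sets of sites
and all thresholds $x$. In practice a variogram is known up to a relative
error, while the model is evaluated at a very large number $d$ of sites. We ask
when a small relative error in $\Gamma$ forces $\dK$ to be small whatever the
sites are, and which feature of $\Gamma$ determines the constant.

The question arises from Hashorva \cite{H25}. That paper expresses $\dK$
through the ratio of the exponent functions, and then bounds it by the
Wasserstein distance between de Haan representers or by the total variation
distance between angular measures; see \cite{CD} for bounds by Stein's method.
Both quantities dominate the difference of the extremal coefficients, so they
deteriorate as the set of sites grows. For Brown--Resnick laws,
\cite[Section~4.2]{H25} gives an explicit estimate with a prefactor of at least
$2\sqrt d$, and an intrinsic estimate in the form of a supremum of
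$(d-1)$-variate normal probabilities. It is also known that $\ell_\Gamma$
increases with $\Gamma$ \cite{DH,CS}. Molchanov and Schmutz
\cite[Corollary~3.3]{MS} recently quantified this by
\[
  \ell_{\Gamma_2}(z)-\ell_{\Gamma_1}(z)
  \le\sum_{i<j}\sqrt{z_iz_j}\,\bigl(\theta^{(2)}_{ij}-\theta^{(1)}_{ij}\bigr)_+,
\]
where $\theta_{ij}^{(k)}$ are the pairwise extremal coefficients. Their
constant is optimal, but the sum runs over all pairs and is typically of order
$d^2$ for sites filling a bounded region.

Our answer is given in terms of
\begin{equation}\label{eq:Lambda}
  \Lambda(\Gamma):=\sup_{i\in\TT}
  \E*{\sup_{j\in\TT}\Bigl(U_j-U_i-\frac{\gamma_{ij}}2\Bigr)}.
\end{equation}
For every variogram and every $1<r\le2$ we prove
\begin{equation}\label{eq:intro-main}
  \frac14\min\Bigl\{1,\frac{r-1}{3}\Lambda(9\Gamma)\Bigr\}
  \le\dK(F_\Gamma,F_{r^2\Gamma})
  \le\frac4e\,(r-1)\,\Lambda(\Gamma/4).
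\end{equation}
The upper bound also holds for any two variograms lying entrywise between
$\Gamma$ and $r^2\Gamma$. The two sides evaluate $\Lambda$ at different
multiples of $\Gamma$. On a class of variograms closed under multiplication by
positive constants this difference disappears, and the best Lipschitz constant
in $r$ is determined up to a factor $8$. The functional $\Lambda$ is local,
because the drift $-\gamma_{ij}/2$ suppresses distant sites. For instance, it
is finite on the whole of $\R^m$ for every continuous field with stationary
increments whose variogram grows faster than logarithmically.

The upper bound in \eqref{eq:intro-main} comes from an inequality for an
arbitrary Gaussian perturbation $U+D$ of $U$. Its proof rests on an exact
formula for the derivative of $\log\ell_\Gamma$, in terms of two conditionally
independent copies of the maximising site and a Gaussian vector that is
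independent of one of them.

We give three applications. For $\gamma_k(h)=c_k|h|^{\nu_k}$ on $\R^m$, with
parameters in a compact subset of $(0,\infty)\times(0,2)$,
\[
  \dK(F_{\gamma_1},F_{\gamma_2})\asymp|c_1-c_2|+|\nu_1-\nu_2|.
\]
Thus, in this family, all finite-dimensional margins together differ by at most
a constant multiple of what the bivariate ones do. For stationary fields on
$\Z^m$ with $\inf_{t\ne0}\gamma(t)>0$, and any $r>1$,
\[
  \dK(F_\gamma,F_{r^2\gamma})<1
  \quad\Longleftrightarrow\quad\HH_\gamma>0,
\]
where $\HH_\gamma$ is the Pickands constant. So when $\HH_\gamma=0$, an
arbitrarily small rescaling of the variogram can move a joint probability from
almost $1$ to almost $0$. Finally, we construct laws with bounded extremal
coefficients for which our upper bound tends to zero, while the Wasserstein and
angular bounds of \cite{H25} stay away from zero for every choice of
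representers and sphere.

For constant weights, $\ell_\Gamma$ is a Wills functional in the sense of
Vitale \cite{Vitale}. Mourtada \cite{Mourtada} determined the order of its
logarithm in terms of local Gaussian widths and global covering numbers, and
studied its behaviour under dilations. Localised widths similar to
\eqref{eq:Lambda} also govern least squares estimation \cite{Chatterjee}. The
Kolmogorov distance requires the ratio of two such functionals uniformly over
all weights, and \eqref{eq:intro-main} shows that only the local part matters
there. The use of conditionally independent copies is borrowed from the theory
of the Gaussian channel; compare \cite{GSV}.

\subsection*{Organisation of the paper}
Section~\ref{sec:prelim} collects the facts about $\ell_\Gamma$ and $\dK$ that
we need. Section~\ref{sec:main} proves the coupling inequality, the two-sided
bounds, and a further bound through the $\Psi$-functions.
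Section~\ref{sec:applications} treats fields on $\R^m$, fields on $\Z^m$, and
the comparison with transport bounds.

\section{Preliminaries}\label{sec:prelim}

\paragraph{\emph{Notation.}}
The index set $\TT$ is arbitrary. A \emph{weight} is a function
$z:\TT\to[0,\infty)$ with finite, nonempty support. For a family $(U_j)$ we
write
\[
  U_{ij}:=U_j-U_i.
\]
Inequalities between variograms are entrywise. An expected supremum over
$j\in\TT$, as in \eqref{eq:Lambda}, means the supremum of the expected maxima
over finite subsets, and a probability involving all $j\in\TT$ is the
corresponding infimum. The Euclidean norm is $|\cdot|$. The standard Gaussian
measure on $\R^n$ is $\mathsf N$, its density is $\phi$, and $\Phi$ is the
univariate normal distribution function.

\subsection*{Brown--Resnick laws}
On a finite set of sites choose $a_j\in\R^n$ with $\gamma_{ij}=|a_j-a_i|^2$.
With $X\sim\mathsf N$,
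\begin{equation}\label{eq:storm}
  \ell_\Gamma(z)
  =\E*{\max_jz_je^{\ip{a_j}{X}-|a_j|^2/2}}
  =\int_{\R^n}\max_jz_j\phi(x-a_j)\,dx.
\end{equation}
This depends on $(a_j)$ only through $\Gamma$. In particular, for fixed $i$ we
may use the pinned representer $(e^{U_{ij}-\gamma_{ij}/2})_j$. The extremal
coefficient is
\[
  \theta(\Gamma):=\E*{\sup_{j\in\TT}e^{U_{ij}-\gamma_{ij}/2}}\le|\TT|.
\]
Jensen's inequality gives $0\le\Lambda(\Gamma)\le\log\theta(\Gamma)$. Since
\begin{equation}\label{eq:Lambda-scale}
  \frac{\Lambda(s^2\Gamma)}{s}
  =\sup_i\E*{\sup_j\bigl(U_{ij}-s\gamma_{ij}/2\bigr)},\qquad s>0,
\end{equation}
the left-hand side is nonincreasing in $s$.

Suppose that $\TT$ is finite, all $z_j>0$, and $\gamma_{ij}>0$ for $i\ne j$.
Splitting the integral in \eqref{eq:storm} according to the maximising index
gives the $\Psi$-decomposition
\begin{equation}\label{eq:Psi}
  \ell_\Gamma(z)=\sum_iz_i\Psi_i(z),\qquad
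  \Psi_i(z)=\pk*{U_{ij}-\frac{\gamma_{ij}}2<\log\frac{z_i}{z_j}
  \ \ \forall j\ne i}.
\end{equation}
We also use the comparison theorem \cite[Theorem~4.7]{CS}, which is contained
in \cite[Corollary~3.3]{MS} as well: for any two variograms,
\begin{equation}\label{eq:monotone}
  \Gamma_1\le\Gamma_2\quad\Longrightarrow\quad
  \ell_{\Gamma_1}(z)\le\ell_{\Gamma_2}(z)\ \text{ for all weights }z.
\end{equation}

\subsection*{The Kolmogorov distance}
Put
\[
  \rho(\Gamma_1,\Gamma_2):=\sup_z
  \left|\log\frac{\ell_{\Gamma_2}(z)}{\ell_{\Gamma_1}(z)}\right|\in[0,\infty].
\]
The next lemma is the identity of \cite[Remark~3.2]{H25} on a logarithmic
scale.

\begin{lemma}\label{lem:K}
With $\rho=\rho(\Gamma_1,\Gamma_2)$, one has
$\dK(F_{\Gamma_1},F_{\Gamma_2})=\varpi(\rho)$, where
\[
  \varpi(t):=\sup_{v\in\R}\int_v^{v+t}e^{u-e^u}\,du .
\]
Moreover, $\frac14\min\{1,t\}\le\varpi(t)\le t/e$ and $\varpi(t)\sim t/e$ as
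$t\downarrow0$. Finally, $\varpi(t)<1$ if and only if $t<\infty$.
\end{lemma}

\begin{proof}
For $0<a\le b$ we have
$\sup_{q>0}(e^{-qa}-e^{-qb})=\varpi(\log(b/a))$. The identity follows from the
homogeneity of $\ell_{\Gamma_k}$, since $\varpi$ is continuous and increasing.
The integrand is a positive probability density. Its maximum is $1/e$, and it
exceeds $1/4$ on $[-1/2,1/2]$. This gives the other claims.
\end{proof}

If $Z'$ is a lognormal representer for $\Gamma'$, then multiplying independent
representers gives $\ell_{\Gamma+\Gamma'}(z)=\E{\ell_\Gamma(zZ')}$, with the
product taken componentwise. Hence
\begin{equation}\label{eq:contract}
  \rho(\Gamma_1+\Gamma',\Gamma_2+\Gamma')\le\rho(\Gamma_1,\Gamma_2).
\end{equation}

\section{Main results}\label{sec:main}

\subsection{A bound for Gaussian couplings}

Let $(U_j,D_j)_{j\in\TT}$ be a centred, jointly Gaussian family, and define
\[
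  \GG(U,D):=\sup_{i\in\TT}
  \E*{\sup_{j\in\TT}\Bigl(2D_{ij}-\frac12\Cov(U_{ij},D_{ij})\Bigr)}.
\]

\begin{theorem}[Dimension-free coupling bound]\label{thm:coupling}
Let $U$ have variogram $\Gamma_1$, and let $\Gamma_2$ be a variogram with
\[
  \gamma^{(2)}_{ij}\le\Var(U_{ij}+D_{ij}),\qquad i,j\in\TT.
\]
Then, for every weight $z$,
\[
  \ell_{\Gamma_2}(z)\le e^{\GG(U,D)}\,\ell_{\Gamma_1}(z).
\]
\end{theorem}

The proof uses the following identity. Let $a_1,\ldots,a_d\in\R^n$ be distinct,
let $b_1,\ldots,b_d\in\R^n$ be arbitrary, and let $z\in(0,\infty)^d$. With
$X\sim\mathsf N$, put
\[
  L(u):=\E*{\max_jz_je^{\ip{a_j+ub_j}{X}-|a_j+ub_j|^2/2}},\qquad u\in\R.
\]

\begin{lemma}\label{lem:replica}
On some probability space $(\Omega,\mathbb Q)$ there are random indices $I,J$
and a vector $\xi\sim\mathsf N$, with $\xi$ independent of $I$, such that
\begin{equation}\label{eq:replica}
  \frac{L'(0)}{L(0)}
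  =\EQ*{2\ip{b_J-b_I}{\xi}-\frac12\ip{b_J-b_I}{a_J-a_I}}.
\end{equation}
\end{lemma}

\begin{proof}
Let $f(x):=\max_jz_je^{\ip{a_j}{x}-|a_j|^2/2}$. Since the $a_j$ are distinct,
the maximiser $\tau(x)$ is unique for almost every $x$. The function $f$ is
locally Lipschitz, has at most exponential growth, and satisfies
$\nabla f=a_\tau f$ almost everywhere. By dominated convergence,
\begin{equation}\label{eq:Lprime}
  L'(0)=\E*{f(X)\ip{b_{\tau(X)}}{X-a_{\tau(X)}}}.
\end{equation}

Let $Y,Y'$ be independent centred Gaussian vectors with covariance
$\frac12\mathrm{Id}$, and set
\[
  X:=Y+Y',\qquad \xi:=Y-Y',\qquad I:=\tau(X),\qquad
  d\mathbb Q:=\frac{f(X)}{L(0)}\,d\mathbb P.
\]
Under $\mathbb P$ the vectors $X$ and $\xi$ are independent and standard
Gaussian. The density of $\mathbb Q$ depends on $X$ alone. Hence, under
$\mathbb Q$, the vector $\xi$ is still standard Gaussian and independent of
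$(X,I)$. Enlarge the space and, given $(Y,Y')$, draw $J$ from the law
$\mathbb Q\{I\in\cdot\mid Y\}$. Then $I$ and $J$ are conditionally independent
and identically distributed given $Y$. With
\[
  \bar a:=\EQ{a_I\mid Y},\qquad \bar b:=\EQ{b_I\mid Y},
\]
this gives
\begin{equation}\label{eq:rep1}
  \frac12\EQ{\ip{b_J-b_I}{a_J-a_I}}
  =\EQ{\ip{b_I}{a_I}}-\EQ{\ip{\bar b}{\bar a}}.
\end{equation}

Gaussian integration by parts yields
$\E{Y'f(y+Y')}=\frac12\E{\nabla f(y+Y')}$ for every $y$, that is,
\[
  \EQ{Y'\mid Y}=\tfrac12\bar a.
\]
Also $\EQ{\ip{b_I}{\xi}}=0$ by independence. Since $2Y=X+\xi$, it follows that
\[
  2\EQ{\ip{\bar b}{Y}}=2\EQ{\ip{b_I}{Y}}=\EQ{\ip{b_I}{X}}.
\]
Therefore
\begin{equation}\label{eq:rep2}
  2\EQ{\ip{b_J-b_I}{\xi}}
  =2\EQ{\ip{\bar b}{Y-Y'}}
  =\EQ{\ip{b_I}{X}}-\EQ{\ip{\bar b}{\bar a}}.
\end{equation}
Subtracting \eqref{eq:rep1} from \eqref{eq:rep2} leaves
$\EQ{\ip{b_I}{X-a_I}}$, which equals $L'(0)/L(0)$ by \eqref{eq:Lprime}.
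\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coupling}]
We restrict to the support of $z$. By \eqref{eq:monotone}, we may take
$\Gamma_2$ to be the variogram of $U+D$. Write $U_j=\ip{a_j}{X}$ and
$D_j=\ip{b_j}{X}$.

Assume first that the points $a_j+ub_j$ are distinct for every $u\in[0,1]$.
Apply Lemma~\ref{lem:replica} with $a_j+ub_j$ in place of $a_j$. Note that
\[
  \ip{b_j-b_i}{(a_j+ub_j)-(a_i+ub_i)}
  =\Cov(U_{ij},D_{ij})+u\Var(D_{ij})
  \ge\Cov(U_{ij},D_{ij}).
\]
Bound the integrand in \eqref{eq:replica} by its maximum over the values of
$J$. Since $\xi$ is independent of $I$, we obtain
\[
  \frac{L'(u)}{L(u)}
  \le\sum_i\mathbb Q\{I=i\}\,
  \E*{\max_j\Bigl(2D_{ij}-\frac12\Cov(U_{ij},D_{ij})\Bigr)}
  \le\GG(U,D).
\]
As $L(0)=\ell_{\Gamma_1}(z)$ and $L(1)=\ell_{\Gamma_2}(z)$, the mean-value
theorem applied to $\log L$ proves the claim.

In general, replace $U_j$ by $U_j+\varepsilon N_j$, where the $N_j$ are
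independent standard normal variables, independent of $(U,D)$. This makes the
points distinct for all $u$ and leaves $\GG(U,D)$ unchanged. Then let
$\varepsilon\downarrow0$.
\end{proof}

Taking $U=0$ and a constant weight shows that, if $D$ has variogram $\Gamma$,
then
\begin{equation}\label{eq:width}
  \log\theta(\Gamma)\le2\,\E{\sup_jD_j}.
\end{equation}
This is, up to the factor $2$, Vitale's inequality \cite{Vitale}. The gain in
Theorem~\ref{thm:coupling} comes from the covariance term, which localises the
supremum when the increments of $U$ and $D$ are positively correlated.

\subsection{Two-sided bounds for relative errors}

\begin{theorem}[Relative errors in the variogram]\label{thm:main}
For every variogram $\Gamma$ and every $r>1$,
\begin{equation}\label{eq:main}
  \frac{r-1}{r+1}\,\Lambda\bigl((r+1)^2\Gamma\bigr)
  \le\rho(\Gamma,r^2\Gamma)
  \le4(r-1)\,\Lambda(\Gamma/4).
\end{equation}
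Moreover,
\begin{equation}\label{eq:theta}
  \rho(\Gamma,r^2\Gamma)
  \le\frac{r-1}{r+1}\,\log\theta\bigl((r+1)^2\Gamma\bigr).
\end{equation}
If $\Gamma\le\Gamma_k\le r^2\Gamma$ for $k=1,2$, then
$\dK(F_{\Gamma_1},F_{\Gamma_2})\le\dK(F_\Gamma,F_{r^2\Gamma})$. For
$1<r\le2$, the bounds \eqref{eq:intro-main} hold.
\end{theorem}

\begin{proof}
By \eqref{eq:monotone}, $\rho(\Gamma,r^2\Gamma)$ is the supremum of
$\log(\ell_{r^2\Gamma}/\ell_\Gamma)$. The same comparison gives the statement
about $\Gamma_1$ and $\Gamma_2$.

For the upper bound in \eqref{eq:main}, apply Theorem~\ref{thm:coupling} with
$D=(r-1)U$. In this case
\[
  \GG(U,D)=4(r-1)\sup_i\E*{\sup_j\Bigl(\frac{U_{ij}}2-\frac{\gamma_{ij}}8\Bigr)}
  =4(r-1)\Lambda(\Gamma/4).
\]

For the lower bound, fix a finite set $A\subset\TT$ and $i\in A$. Put
$z_j:=e^{-r\gamma_{ij}/2}$ on $A$, put $z_j:=0$ elsewhere, and let
\[
  M:=\max_{j\in A}e^{U_{ij}-(r+1)\gamma_{ij}/2}.
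\]
The representers pinned at $i$ give $\ell_\Gamma(z)=\E{M}$ and
$\ell_{r^2\Gamma}(z)=\E{M^r}$. By two applications of Jensen's inequality,
\[
  \log\frac{\ell_{r^2\Gamma}(z)}{\ell_\Gamma(z)}
  \ge(r-1)\log\E{M}\ge(r-1)\E{\log M}.
\]
Take the supremum over $A$ and $i$, and use \eqref{eq:Lambda-scale} with
$s=r+1$. The bounds \eqref{eq:intro-main} now follow from Lemma~\ref{lem:K} and
the monotonicity in \eqref{eq:Lambda-scale}.

For \eqref{eq:theta} we use the Bou\'e--Dupuis formula \cite{BD} in the form
given by Lehec \cite{Lehec}. If $B$ is a standard Brownian motion in $\R^n$ and
$g$ is measurable and bounded from below, then
\[
  \log\E{e^{g(B_1)}}
  =\sup_v\E*{g\Bigl(B_1+\int_0^1v_t\,dt\Bigr)-\frac12\int_0^1|v_t|^2\,dt},
\]
where $v$ ranges over progressively measurable processes with
$\E{\int_0^1|v_t|^2dt}<\infty$. Restrict to the support of $z$, and choose the
$a_j$ in \eqref{eq:storm} so that one of them is $0$. Then
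$g(x)=\max_j(\log z_j+s\ip{a_j}{x}-s^2|a_j|^2/2)$ is bounded from below.
Replacing $v$ by $sv$, we get for every $s>0$
\begin{equation}\label{eq:control}
  \log\ell_{s^2\Gamma}(z)
  =\sup_v\E*{\max_j\bigl(\log z_j+sS_j-s^2T_j^v\bigr)},
\end{equation}
where
\[
  S_j:=\ip{a_j}{B_1},\qquad T_j^v:=\frac12\int_0^1|a_j-v_t|^2\,dt.
\]
With $c:=(r-1)/(r+1)$ we have $r=1+c(r+1)$ and $r^2=1+c(r+1)^2$. Hence
\[
  \log z_j+rS_j-r^2T_j^v
  =\bigl(\log z_j+S_j-T_j^v\bigr)+c\bigl((r+1)S_j-(r+1)^2T_j^v\bigr).
\]
Maximise the two brackets separately over $j$ and take expectations. Apply
\eqref{eq:control} to the first with $s=1$, and to the second with $s=r+1$ and
unit weights. This proves \eqref{eq:theta}.
\end{proof}

\begin{corollary}[The optimal Lipschitz constant]\label{cor:cone}
Let $\mathcal C$ be a nonempty class of variograms, on arbitrary index sets,
that is closed under multiplication by positive constants. Put
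$\Lambda^*:=\sup_{\Gamma\in\mathcal C}\Lambda(\Gamma)\in[0,\infty]$. Then
\[
  \frac{\Lambda^*}{2e}
  \le\sup_{\Gamma\in\mathcal C,\ r>1}
  \frac{\dK(F_\Gamma,F_{r^2\Gamma})}{r-1}
  \le\frac{4\Lambda^*}{e}.
\]
\end{corollary}

\begin{proof}
The upper bound follows from \eqref{eq:main} and Lemma~\ref{lem:K}. For the
lower bound, apply \eqref{eq:main} to $(r+1)^{-2}\Gamma$, let $r\downarrow1$,
and use $\varpi(t)\sim t/e$.
\end{proof}

\begin{remark}[Sharpness]\label{rem:sharp}
\begin{enumerate}[(i)]
\item
The lower bound in \eqref{eq:main} and the upper bound \eqref{eq:theta} differ
only by exchanging the logarithm and the expectation. In the worst case over
$d$ sites they agree to first order. Indeed, let $N_2,\ldots,N_d$ be
independent standard normal variables, $d\ge3$, and let
$\mu_d:=\E{\max_jN_j}$. For $U_1=0$ and $U_j=\mu_dN_j/(r+1)$ we have
$\Lambda((r+1)^2\Gamma)\ge\mu_d^2/2$. Since $\mu_d^2/2\sim\log d$ and
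$\theta\le d$,
\[
  \sup_{|\TT|=d}\rho(\Gamma,r^2\Gamma)=(1+o(1))\,\frac{r-1}{r+1}\log d,
  \qquad d\to\infty,
\]
uniformly in $r>1$.

\item
The upper bound in \eqref{eq:main} fails with $\Lambda(\Gamma)$ in place of
$\Lambda(\Gamma/4)$, whatever the constant. For two sites with
$\gamma_{12}=\lambda^2$, one has $\theta(r^2\Gamma)=2\Phi(r\lambda/2)$. The
derivative of its logarithm at $r=1$ is at least $\lambda\phi(\lambda/2)/2$,
whereas $\Lambda(\Gamma)\le4\phi(\lambda/2)/\lambda$. Now let
$\lambda\to\infty$. We do not claim that the factor $1/4$ is optimal.
\end{enumerate}
\end{remark}

\subsection{A bound through the \texorpdfstring{$\Psi$}{Psi}-functions}

For well-separated sites there is a third upper bound, which involves the
$\Psi$-functions at constant weights only. Define
\[
  \pi(\Gamma):=\inf_{i\in\TT}\pk{U_{ij}\le\gamma_{ij}/2\ \ \forall j\in\TT}.
\]
The argument uses log-concavity, as does the concavity theorem for the Wills
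functional in \cite{AHY}.

\begin{theorem}[Bound via the $\Psi$-functions]\label{thm:Psi}
Suppose that $\gamma_{ij}>0$ for $i\ne j$. For $0<s\le1<r$,
\[
  \rho(\Gamma,r^2\Gamma)\le\frac{r-1}{r-s}\,\log\frac1{\pi(s^2\Gamma)}.
\]
\end{theorem}

\begin{proof}
We may assume $\pi(s^2\Gamma)>0$. Restrict to the support of $z$, and put
$\beta_j:=r^{-1}\log z_j$ and $\eta:=(r-1)/(r-s)\in(0,1]$. For $u\ge0$ and
$q>0$, consider the convex sets
\[
  K_i(u,q):=\bigl\{y\in\R^n:
  \ip{a_j-a_i}{y}<u(\beta_i-\beta_j)+q\gamma_{ij}/2\ \ \forall j\ne i\bigr\}.
\]
By \eqref{eq:Psi} and the definition of $\pi$,
\[
  \ell_{r^2\Gamma}(z)=\sum_iz_i\,\mathsf N(K_i(1,r)),
  \qquad
  \mathsf N(K_i(0,s))\ge\pi(s^2\Gamma).
\]
Since $(1-\eta)r+\eta s=1$, the set $K_i':=K_i(1-\eta,1)$ contains
$(1-\eta)K_i(1,r)+\eta K_i(0,s)$. The Gaussian measure is log-concave
\cite{Prekopa}, so
\[
  \mathsf N(K_i')
  \ge\mathsf N(K_i(1,r))^{1-\eta}\,\mathsf N(K_i(0,s))^{\eta}
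  \ge\mathsf N(K_i(1,r))\,\pi(s^2\Gamma)^\eta .
\]
The last bound is trivial when $K_i(1,r)$ is empty.

The translate $a_i+K_i'$ is the set of $x$ at which $i$ is the unique maximiser
of $j\mapsto(1-\eta)\beta_j+\ip{a_j}{x}-|a_j|^2/2$. These translates are
therefore disjoint, and \eqref{eq:storm} gives
\[
  \ell_\Gamma(z)
  \ge\sum_iz_i\int_{a_i+K_i'}\phi(x-a_i)\,dx
  =\sum_iz_i\,\mathsf N(K_i')
  \ge\pi(s^2\Gamma)^\eta\,\ell_{r^2\Gamma}(z).
\]
Together with \eqref{eq:monotone}, this proves the theorem.
\end{proof}

\section{Applications}\label{sec:applications}

In the first two subsections, $W$ is a centred Gaussian field with stationary
increments and $W(0)=0$. We identify its variogram with the function
$\gamma(t)=\Var(W(t))$, so that
\[
  \Lambda(\gamma)=\E{\sup_t(W(t)-\gamma(t)/2)}.
\]
All distances are taken over all finite sets of sites in the whole space.

\subsection{Fields on \texorpdfstring{$\R^m$}{Rm}}

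\begin{proposition}\label{prop:finite}
Let $W$ have continuous paths on $\R^m$, and suppose that
$\gamma(t)/\log|t|\to\infty$ as $|t|\to\infty$. Then
$\Lambda(c\gamma)<\infty$ for every $c>0$. Consequently, there is
$C_\gamma<\infty$ such that
\[
  \dK(F_{\Gamma_1},F_{\Gamma_2})\le C_\gamma(r-1)
\]
for all $r>1$ and all variograms $\Gamma_1,\Gamma_2$ on $\R^m$, stationary or
not, lying between $\gamma$ and $r^2\gamma$.
\end{proposition}

\begin{proof}
The assumptions are invariant under scaling, so let $c=1$. For $n\in\Z^m$, put
$Q_n:=n+[0,1]^m$ and $O_n:=\sup_{t\in Q_n}(W(t)-W(n))$. The $O_n$ are
identically distributed, and they have all exponential moments by the
Borell--TIS inequality \cite{AT}. Let $\kappa:=\sup_{Q_0}\gamma$. The triangle
inequality for $\sqrt\gamma$ gives $\gamma(t)\ge\frac34\gamma(n)-3\kappa$ on
$Q_n$. By Jensen's inequality and Cauchy--Schwarz,
\[
  e^{\Lambda(\gamma)/4}
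  \le\sum_n\E{e^{(W(n)+O_n)/4}}\,e^{-3\gamma(n)/32+3\kappa/8}
  \le C\sum_ne^{-\gamma(n)/32}<\infty.
\]
The last assertion follows from Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}[The Smith model]
For $\gamma(t)=|t|^2$ on $\R^m$, one has $\Lambda(c\gamma)=m/2$ for all $c>0$.
Here the distance can be computed exactly:
\[
  \rho(\gamma,r^2\gamma)=m\log r,\qquad r>1.
\]
Indeed, substituting $x=ry$ in \eqref{eq:storm} gives
$\ell_{r^2\gamma}\le r^m\ell_\gamma$. Conversely, take
$z(t)=e^{-\varepsilon|t|^2/2}$ on finite sets increasing to a dense set. Then
$\ell_{r^2\gamma}(z)\to(1+r^2/\varepsilon)^{m/2}$ for every $r>0$, and we let
$\varepsilon\downarrow0$. As $r\downarrow1$, the bounds in \eqref{eq:main} have
slopes $m/4$ and $2m$, and the true slope is $m$.
\end{remark}

A change of the exponent in $|t|^\nu$ produces an unbounded relative error at
both small and large distances. Theorem~\ref{thm:main} does not cover this
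case, but Theorem~\ref{thm:coupling} does.

\begin{theorem}[Fractional variograms]\label{thm:fractional}
Let $\mathcal P\subset(0,\infty)\times(0,2)$ be compact and let $m\ge1$. There
is a constant $C=C(\mathcal P,m)$ such that, for $(c_k,\nu_k)\in\mathcal P$ and
$\gamma_k(t)=c_k|t|^{\nu_k}$ on $\R^m$, $k=1,2$,
\[
  C^{-1}\bigl(|c_1-c_2|+|\nu_1-\nu_2|\bigr)
  \le\dK(F_{\gamma_1},F_{\gamma_2})
  \le C\bigl(|c_1-c_2|+|\nu_1-\nu_2|\bigr).
\]
The lower bound already holds for the bivariate margins.
\end{theorem}

\begin{proof}
We may take $\mathcal P=[c_-,c_+]\times[\nu_-,\nu_+]$. Constants depend only on
$\mathcal P$ and $m$. It suffices to compare $\dK$ with
\[
  \delta:=|\log(c_1/c_2)|+|\nu_1-\nu_2|.
\]

Two sites at lag $t$ have extremal coefficient $2\Phi(\sqrt{\gamma_k(t)}/2)$.
Its logarithm has a positive continuous derivative with respect to
$\log\gamma_k(t)$. For $|t|=1$ and $|t|=e$, the latter equals $\log c_k$ and
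$\log c_k+\nu_k$. The lower bound now follows from Lemma~\ref{lem:K}.

For the upper bound, fix $\beta>0$ with
$[\nu_--2\beta,\nu_++2\beta]\subset(0,2)$. Since $\dK\le1$, we may assume
$\delta\le\beta$. For $t\ne0$ and $y:=1+\bigl|\log|t|\bigr|$, convexity gives
\[
  \gamma_2(t)/\gamma_1(t)\le e^{\delta y}\le1+(\delta/\beta)e^{\beta y}.
\]
Thus
\begin{equation}\label{eq:frac-major}
  \gamma_2(t)\le\gamma_1(t)
  +C\delta\bigl(|t|^{\nu_1-\beta}+|t|^{\nu_1+\beta}\bigr).
\end{equation}

Let $\mathsf W_1,\mathsf W_2$ be independent Gaussian white noises on $\R^m$.
For $0<\nu<2$, let $B_\nu$ be a continuous version of
\[
  B_\nu(t):=\int\frac{\cos\ip{w}{t}-1}{|w|^{(m+\nu)/2}}\,\mathsf W_1(dw)
  +\int\frac{\sin\ip{w}{t}}{|w|^{(m+\nu)/2}}\,\mathsf W_2(dw).
\]
These are fractional Brownian fields with
\[
  \Cov\bigl(B_\nu(t)-B_\nu(s),B_{\nu'}(t)-B_{\nu'}(s)\bigr)
  =k_{(\nu+\nu')/2}\,|t-s|^{(\nu+\nu')/2},
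\]
where $k_\nu:=2\int(1-\cos w_1)|w|^{-m-\nu}dw$ is positive and continuous on
$(0,2)$. Take
\[
  U:=(c_1/k_{\nu_1})^{1/2}B_{\nu_1},\qquad
  D:=\varepsilon\bigl(B_{\nu_1-2\beta}+B_{\nu_1+2\beta}\bigr).
\]
Then $U$ has variogram $\gamma_1$, and
\[
  \Cov(U_{st},D_{st})=\varepsilon\sum_\pm p_\pm|t-s|^{\nu_1\pm\beta},
  \qquad
  p_\pm:=(c_1/k_{\nu_1})^{1/2}k_{\nu_1\pm\beta}\in[C^{-1},C].
\]
By \eqref{eq:frac-major}, Theorem~\ref{thm:coupling} applies with
$\varepsilon=C'\delta$ for a suitable constant $C'$. Stationarity of increments
gives
\begin{equation}\label{eq:frac-G}
  \GG(U,D)\le2\varepsilon\sum_\pm
  \E*{\sup_t\Bigl(B_{\nu_1\pm2\beta}(t)-\frac{p_\pm}4|t|^{\nu_1\pm\beta}\Bigr)}.
\end{equation}

It remains to bound these expectations uniformly. Fix a sign and write
$\nu=\nu_1\pm2\beta$, $\mu=\nu_1\pm\beta$ and $p=p_\pm/4$. Then $\mu<2$ and
$\mu-\nu/2=\nu_1/2$. Put $M_n:=\sup_{|t|\le2^n}B_\nu(t)\ge0$, which has the law
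of $2^{n\nu/2}M_0$, and let $q:=6/\nu_-$. Dudley's entropy bound and the
Borell--TIS inequality \cite{AT} give $\E{M_0^q}\le C$. Splitting $\R^m$ into
dyadic shells,
\[
  \sup_t\bigl(B_\nu(t)-p|t|^\mu\bigr)
  \le M_0+\sum_{n\ge1}\bigl(M_n-p2^{(n-1)\mu}\bigr)_+.
\]
Since $(x-a)_+\le a^{1-q}x^q$ for $x\ge0$ and $a>0$, the $n$-th term has
expectation at most
\[
  C2^{n(\mu-q\nu_1/2)}\le C2^{-n}.
\]
Hence \eqref{eq:frac-G} yields $\ell_{\gamma_2}\le e^{C\delta}\ell_{\gamma_1}$.
Exchanging the two models gives $\rho(\gamma_1,\gamma_2)\le C\delta$, and
Lemma~\ref{lem:K} completes the proof.
\end{proof}

\subsection{Fields on \texorpdfstring{$\Z^m$}{Zm} and the Pickands constant}

Let $W$ be indexed by $\Z^m$, and assume
\begin{equation}\label{eq:separated}
  \gamma_*:=\inf_{t\ne0}\gamma(t)>0.
\end{equation}
This holds, for example, if $\gamma(t)\to\infty$ as $|t|\to\infty$. With
$A_n:=\{0,\ldots,n-1\}^m$, the Pickands constant is
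\[
  \HH_\gamma:=\lim_{n\to\infty}n^{-m}\ell_\gamma(\mathbf 1_{A_n}).
\]
See \cite{DH} for the connection between its positivity and mixed moving maxima
representations. We need the familiar formula
\begin{equation}\label{eq:Pickands}
  \HH_\gamma=\pk{W(t)\le\gamma(t)/2\ \ \forall t\in\Z^m}=\pi(\gamma).
\end{equation}
To see it, note that \eqref{eq:Psi} gives
\[
  \ell_\gamma(\mathbf 1_{A_n})
  =\sum_{i\in A_n}\pk{W(t)\le\gamma(t)/2\ \ \forall t\in A_n-i},
\]
and that $A_n-i$ contains any given finite set for all but $o(n^m)$ of the
sites $i$.

\begin{theorem}[A dichotomy on the lattice]\label{thm:lattice}
Assume \eqref{eq:separated}, and let $0<r_1<r_2$.
\begin{enumerate}[{\upshape(i)}]
\item If $\HH_{r_1^2\gamma}=0$, then $\dK(F_{r_1^2\gamma},F_{r_2^2\gamma})=1$.
\item If $\HH_{s^2\gamma}>0$ for some $0<s\le r_1$, then
\[
  \log\frac{\HH_{r_2^2\gamma}}{\HH_{r_1^2\gamma}}
  \le\rho(r_1^2\gamma,r_2^2\gamma)
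  \le\frac{r_2-r_1}{r_2-s}\,\log\frac1{\HH_{s^2\gamma}}.
\]
\end{enumerate}
In particular, $\dK(F_{r_1^2\gamma},F_{r_2^2\gamma})<1$ if and only if
$\HH_{r_1^2\gamma}>0$.
\end{theorem}

\begin{proof}
The lower bound in (ii) follows by taking $z=\mathbf 1_{A_n}$ and letting
$n\to\infty$. The upper bound is Theorem~\ref{thm:Psi} for
$\Gamma=r_1^2\gamma$, combined with \eqref{eq:Pickands}.

For (i), we may take $r_1=1$ and write $r=r_2$. Suppose that the distance is
less than one. By Lemma~\ref{lem:K}, $\rho(\gamma,r^2\gamma)<\infty$. The
triangle inequality and \eqref{eq:contract} give
\[
  \rho\bigl(\gamma,(1+k(r^2-1))\gamma\bigr)\le k\,\rho(\gamma,r^2\gamma),
  \qquad k\ge1.
\]
With \eqref{eq:monotone}, it follows that $\rho(\gamma,q^2\gamma)<\infty$ for
every $q>1$.

Taking $q=2$, the lower bound in \eqref{eq:main} shows that
$\Lambda(9\gamma)<\infty$. Hence
\[
  S:=\sup_t\bigl(W(t)-3\gamma(t)/2\bigr)
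\]
is almost surely finite. For $q>3$, on the event $\{S\le(q-3)\gamma_*/2\}$ we
have $W(t)\le q\gamma(t)/2$ for all $t$. This event has positive probability
when $q$ is large, so $\HH_{q^2\gamma}>0$ by \eqref{eq:Pickands}. Consequently,
\[
  \HH_\gamma\ge e^{-\rho(\gamma,q^2\gamma)}\,\HH_{q^2\gamma}>0.
\]
This proves (i). The final assertion follows from (i) and from (ii) with
$s=r_1$.
\end{proof}

\begin{remark}[The critical scale]
\begin{enumerate}[(i)]
\item
Let $r_c:=\inf\{r>0:\HH_{r^2\gamma}>0\}\in[0,\infty]$. By
Theorem~\ref{thm:lattice}, the map $r\mapsto F_{r^2\gamma}$ is locally
Lipschitz for $\dK$ on $(r_c,\infty)$. For $r<r_c$, the law $F_{r^2\gamma}$ is
at distance one from every other member of the family.

\item
Both regimes occur for $\gamma(t)=\log(1+|t|^2)$. For large $r$,
\eqref{eq:Pickands} gives
\[
  1-\HH_{r^2\gamma}\le\sum_{t\ne0}e^{-r^2\gamma(t)/8}<1.
\]
On the other hand, \eqref{eq:width} gives
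$\log\ell_{r^2\gamma}(\mathbf 1_{A_n})\le(4r\sqrt m+o(1))\log n$, so
$\HH_{r^2\gamma}=0$ when $4r<\sqrt m$.

\item
Condition \eqref{eq:separated} cannot be omitted. For $\gamma(t)=1-\cos t$ on
$\Z$, the extremal coefficient of the whole lattice is finite at every scale.
Thus $\HH_\gamma=0$, although $\rho(\gamma,r^2\gamma)<\infty$ by
\eqref{eq:theta}.
\end{enumerate}
\end{remark}

\subsection{Comparison with the transport bounds}

For $d$-variate max-stable laws with unit Fr\'echet margins,
\cite[Theorem~3.1]{H25} gives
\begin{equation}\label{eq:H25}
  \dK(F_1,F_2)\le
  e^{-1}\min\bigl\{\mathcal W_1,\ M_\infty\|H_1-H_2\|_{\mathrm{TV}}\bigr\}.
\end{equation}
Here $\mathcal W_1$ is the infimum, over all pairs of de Haan representers, of
their $1$-Wasserstein distance for $\|\cdot\|_\infty$. The $H_k$ are the
angular measures on a common sphere, and $M_\infty$ is the supremum of
$\|\cdot\|_\infty$ on that sphere. On growing domains, \eqref{eq:H25} suffers
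from large extremal coefficients. The next result shows that this is not the
only obstruction.

\begin{proposition}\label{prop:transport}
There are $d$-variate variograms $\Gamma_1,\Gamma_2$, depending on $d$, with
$\theta(\Gamma_k)\le e^2$, such that as $d\to\infty$
\[
  \dK(F_{\Gamma_1},F_{\Gamma_2})=O\bigl(d^{-1/4}\sqrt{\log d}\bigr),
  \qquad
  \liminf_{d\to\infty}\mathcal W_1>0,
\]
and $M_\infty\|H_1-H_2\|_{\mathrm{TV}}\ge1$ on every sphere for large $d$.
\end{proposition}

\begin{proof}
Let $d$ be large, and put
\[
  \sigma:=(2\log d)^{-1/2},\qquad n:=\lceil\sqrt d\,\rceil,\qquad
  \varepsilon:=(6\log d/n)^{1/2}.
\]
Hoeffding's inequality and a union bound provide
$b_1,\ldots,b_d\in\{\pm n^{-1/2}\}^n$ with $|\ip{b_i}{b_j}|\le\varepsilon$ for
$i\ne j$. Let $N$ and $X$ be standard Gaussian vectors in $\R^d$ and $\R^n$,
and define
\[
  U^{(1)}_j:=\sigma N_j,\qquad U^{(2)}_j:=\sigma\ip{b_j}{X},\qquad
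  Z^{(k)}_j:=e^{U^{(k)}_j-\sigma^2/2}.
\]
Since $\E{\max_jU_j^{(k)}}\le1$, \eqref{eq:width} gives
$\theta(\Gamma_k)\le e^2$. Both variograms lie between
$\Gamma:=(1-\varepsilon)\Gamma_1$ and $(1+\varepsilon)\Gamma_1$, and
$\Lambda(\Gamma/4)\le1/2$. Theorem~\ref{thm:main} therefore gives
$\dK=O(\varepsilon)$.

Let $E\subset\R^d$ be the subspace spanned by $\mathbf 1$ and the range of
$U^{(2)}$, so that $\dim E\le n+1$. The set $\mathcal K:=\{e^v:v\in E\}$ is a
cone that contains $Z^{(2)}$ almost surely and $Z^{(1)}$ with probability zero.
Hence $H_1$ and $H_2$ are mutually singular. The marginal constraint
$\int s_1\,H_1(ds)=1$ then gives $M_\infty\|H_1-H_2\|_{\mathrm{TV}}\ge1$.

Let $h$ be the $\|\cdot\|_\infty$-distance to $\mathcal K$. It is positively
homogeneous, so $\E{h(Z)}$ is an integral against the angular measure and does
not depend on the representer $Z$. It is also $1$-Lipschitz. Consequently,
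\[
  \mathcal W_1\ge\E{h(Z^{(1)})}-\E{h(Z^{(2)})}=\E{h(Z^{(1)})}.
\]
With probability tending to one, $\|\sigma N\|_\infty\le2$, and then
$Z_j^{(1)}\ge e^{-3}$ for all $j$. Suppose that, in addition,
$h(Z^{(1)})<c_0:=e^{-3}(1-e^{-1/8})$. Then $\sigma N$ is within
$\|\cdot\|_\infty$-distance $1/8$ of $E\cap[-3,3]^d$. By a volume comparison,
this set has a $1/8$-net with at most $49^{n+1}$ points. For each point $v$ of
the net,
\[
  \pk{\|\sigma N-v\|_\infty\le1/4}
  \le\pk{\sigma|N_1|\le1/4}^d
  \le\exp\{-d^{15/16-o(1)}\}.
\]
A union bound shows that $\pk{h(Z^{(1)})<c_0}\to0$. Thus
$\liminf\mathcal W_1\ge c_0$.
\end{proof}

\end{document}
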